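\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\ST}{\mathcal S}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{From One Step to Collapse:\\ Exact Entropy Laws for Clipped GRPO under Spurious Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipped GRPO changes the entropy of a policy even when its rewards are random. \citet{chen} gave an upper bound on this change over one step, for single-token responses and upper clipping, in terms of the smallest token probability and two measured clipping statistics. We replace that bound by exact asymptotic laws for the same tabular update. First, we compute the expected one-step change for any response length, with one-sided or two-sided clipping. For step size $\eta$ and vocabulary size $V$, the error is $O(V\eta^3\log(V/\eta))$ uniformly over all policies. Second, for fixed vocabulary and length, and for clip ranges that include upper-only and symmetric clipping, we determine the limit of the whole training run. The tokens are eliminated on the time scale $\eta^{-2}\log(1/\eta)$ by an explicit tree version of Kingman's coalescent. This gives the entropy curve, the limit law and mean of the collapse time, and the law of the surviving response. From any fixed initial policy with full support, the entropy first moves to a level near its maximum, and the survivor is asymptotically uniform.
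\end{abstract}

\section{Introduction}
Group Relative Policy Optimization (GRPO) \citep{grpo} is a standard method for reinforcement learning with verifiable rewards (RLVR). It can alter a language model substantially even when the verifier is replaced by a coin flip. \citet{shao} attributed this to clipping, which may favor responses that the model already prefers. \citet{chen} argued that the role of clipping is instead to lower policy entropy, and \citet{park} found that the upper and lower clips push entropy in opposite directions.

The theory behind these entropy claims is local. The main entropy result of \citet[Theorem~4.3]{chen} is a one-sided bound for one update of a one-token policy, and its sign is obtained by inserting measured constants. The expansions of \citet{park} are of first order and are expressed through the sets of clipped tokens. Neither says how long a collapse takes or which response remains afterwards.

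\paragraph{Contributions.} We work in the model of \citet{chen} and ask three questions. (i) How much does one clipped update change the entropy? (ii) How does the entropy evolve over a whole run? (iii) Which response survives?
\begin{enumerate}
\item We give a two-sided formula for the expected one-step change (Theorem~\ref{thm:one}). It covers every response length and both clips, needs no lower bound on token probabilities, and contains no measured quantity.
\item We identify the scaling limit of the iterated update (Theorem~\ref{thm:long}). For one-token responses, group size $G$ and a fixed initial policy, the mean number of steps until collapse is
\[
(1+o(1))\,\frac{2G}{1-2^{1-G}}\Big(1-\frac1V\Big)\frac{\log(1/\eta)}{\eta^2}.
\]
\item We compute the limiting law of the surviving response (Proposition~\ref{prop:winner}). It depends on the initial token probabilities only through their exponents as powers of $\eta$.
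\end{enumerate}

\section{Preliminaries and Technical Background}\label{sec:pre}
\subsection{GRPO with Random Rewards}
Fix a prompt, a vocabulary $\mathcal V$ of size $V\ge2$, a response length $L\ge1$ and a group size $G\ge2$. A \emph{history} is a string $h$ of length less than $L$. An \emph{edge} is a pair $e=(h,a)$ with $a\in\mathcal V$, and a response \emph{uses} $e$ if it begins with $ha$. The edges form a rooted tree. A policy $\pi$ assigns probabilities $x_e=\pi(a\mid h)$, which we always take to be positive. Let $d(h)$ be the probability that a response begins with $h$.

One step draws independent responses $y^{(1)},\dots,y^{(G)}$ from $\pi$ and independent $\mathrm{Bernoulli}(\frac12)$ rewards. The advantages $A_i$ are the rewards standardized by their group mean and population standard deviation, with $A_i=0$ if all rewards agree. Put
\[
q=1-2^{1-G},\qquad c_G=\frac{q}{2G},\qquad \ell=\log(1/\eta).
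\]
The advantages are independent of the responses and symmetric about zero. They satisfy $\sum_iA_i=0$, $\sum_i|A_i|\le G$ and $\EE A_i^2=\PP(A_i\ne0)=q$. A nonzero advantage has $|A_i|\ge G^{-1/2}$.

\paragraph{Policy update.} For $\varepsilon_+\in(0,\infty)$ and $\varepsilon_-\in(0,1]$, let $\clip(r)=\min\{\max\{r,1-\varepsilon_-\},1+\varepsilon_+\}$. The new policy $\pi^+$ maximizes
\begin{equation}\label{eq:update}
\frac1G\sum_{i=1}^G\ \sum_{e\text{ used by }y^{(i)}}\min\{r_eA_i,\clip(r_e)A_i\}-\frac1\eta\sum_h\KL_h ,
\end{equation}
where $r_e=x_e^+/x_e$ and $\KL_h=D_{\KL}(\pi^+(\cdot\mid h)\,\|\,\pi(\cdot\mid h))$. The clipped update analyzed by \citet{chen} is the case $L=1$, $\varepsilon_-=1$. The maximizer has a closed form, proved in Appendix~\ref{app:pre}.

\begin{lemma}\label{lem:closed}
Suppose that $(1+\varepsilon_+)\eta<\min\{\varepsilon_+,\varepsilon_-\}$, and put $s_e=\frac\eta G\sum_iA_i\one\{y^{(i)}\text{ uses }e\}$. For each history $h$ there is a number $z_h$ such that
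\[
r_e=\clip\big(z_h\exp(s_e/x_e)\big)\quad\text{for all }e=(h,a),\qquad
|z_h-1|\le(1+\varepsilon_+)\sum_a|s_{(h,a)}|\le(1+\varepsilon_+)\eta .
\]
\end{lemma}

\subsection{Policy Entropy}
The entropy of the response is $\HH(\pi)=-\sum_{e=(h,a)}d(h)x_e\log x_e$. Let $\HH_h$ be its conditional entropy given the prefix $h$, so that $\HH_y=0$ for a complete response $y$. Define
\[
\Gamma(h,a)=-\log\pi(a\mid h)+\HH_{ha}-\HH_h .
\]
For $L=1$ and no clipping, \citet[Theorem~4.1, as restated in their appendix]{chen} show that $\EE[\HH(\pi^+)-\HH(\pi)]=-c_G\Phi(\pi)\eta^2+\EE R(\eta)$. Here $\Phi(\pi)=V-1+\sum_a(\log\pi(a)+\HH(\pi))$, and the remainder is $O(\eta^4)$ for a fixed policy. With upper clipping, their Theorem~4.3 states that
\begin{equation}\label{eq:source}
\EE[\HH(\pi^+)-\HH(\pi)]\le-c_G\Phi(\pi)\eta^2+\EE R(\eta)+c(p)G\big(\rho\delta_{\rm eff}-\tfrac12X_{\max}(G-1)p\big).
\end{equation}
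The last term depends on a free threshold $p$, the smallest token probability $\pi_{\min}$, and the frequency and mean overshoot of clipping. Their step-size condition requires $(V-G)\pi_{\min}>\sqrt\eta/2$.

\section{Clipping and One-step Policy Entropy}\label{sec:one}
\subsection{Theoretical Results}
By Lemma~\ref{lem:closed}, clipping affects only tokens with probability $O(\eta)$. Two functions of $u=x_e/\eta$ describe its effect. With $\phi(r)=r\log r-r+1$, let
\[
w(u)=\frac{Gu^2}{c_G}\,\EE\big[\clip(e^{A_1/(Gu)})-1\big],\qquad
v(u)=\frac{Gu^2}{c_G}\,\EE\,\phi\big(\clip(e^{A_1/(Gu)})\big).
\]
Both are explicit finite sums. They are $O(\min\{1,u^2\})$, and Taylor's theorem shows that both tend to $1$ as $u\to\infty$. Define the \emph{clipped skewness}
\[
\Phi_\eta(\pi)=\sum_hd(h)^2\Big(-1+\sum_a\Big[v\big(\tfrac{\pi(a\mid h)}\eta\big)-w\big(\tfrac{\pi(a\mid h)}\eta\big)\Gamma(h,a)\Big]\Big).
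\]
The results of this section are proved in Appendix~\ref{app:one}.

\begin{theorem}[One-step law]\label{thm:one}
There are $\eta_0,C>0$, depending only on $G,L,\varepsilon_\pm$, such that for every $\eta\le\eta_0$, every $V\ge2$ and every policy $\pi$,
\[
\Big|\EE[\HH(\pi^+)-\HH(\pi)]+c_G\Phi_\eta(\pi)\eta^2\Big|\le CV\eta^3\log(V/\eta).
\]
\end{theorem}

\begin{remark}
Setting $L=1$ and $w=v=1$ turns $\Phi_\eta$ into $\Phi$. For a fixed policy and small $\eta$ the clip is inactive, and the expansion of \citet{chen} already applies. The gain is in the regime $\pi_{\min}=O(\eta)$, where clipping occurs. Their bound on $\EE R(\eta)$ has order $V\eta^2\ell$ when $\pi_{\min}\asymp\eta$, and it grows exponentially in $\eta/\pi_{\min}$. Our error is smaller by a factor of order $\eta$ in the first case and does not depend on $\pi_{\min}$.
\end{remark}

\subsection{The Sign of the Entropy Change}
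\begin{corollary}\label{cor:sign}
Let $L=1$, and fix $u>0$ and $m\in(0,1)$. Let $\pi$ give probability $u\eta$ to each of $\lfloor m/(u\eta)\rfloor$ tokens and the remaining mass to one further token. Then
\[
\EE[\HH(\pi^+)-\HH(\pi)]=c_G\,m(1-m)\frac{w(u)}u\,\eta\ell+O(\eta).
\]
Under upper-only clipping with $\varepsilon_+<1$, $w(u)$ is negative for small $u$ and positive for large $u$. Under symmetric clipping, $w(u)\ge0$ for every $u$.
\end{corollary}

Thus upper-only clipping lowers entropy when the tail tokens are rare enough, which is the effect proposed by \citet{chen}. Adding a symmetric lower clip removes or reverses this leading term.

\begin{remark}\label{rmk:counter}
Inequality \eqref{eq:source} cannot hold for every $p\in(\pi_{\min},1)$, the range in which it is stated. Its coefficient $c(p)$ vanishes for $p\ge e^{-\eta/(2\pi_{\min})}$. It then says that upper clipping never yields larger expected entropy than the unclipped update. Appendix~\ref{app:one} shows that this fails for a uniform policy. We do not use \eqref{eq:source}.
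\end{remark}

\section{Clipping and Long-run Policy Entropy}\label{sec:long}
The one-step change has no fixed sign, so it does not by itself determine the outcome of training. We now iterate \eqref{eq:update} with fresh samples to obtain policies $\pi_0,\pi_1,\dots$, with edge probabilities $x_e(n)$.

\subsection{The Pruning Process}
A \emph{subtree} is a set of edges that contains all ancestors of each of its edges. For a subtree $\TT$, let $k(h)$ be the number of its edges at $h$. Put $\nu(\emptyset)=1$, and put $\nu(ha)=\nu(h)/k(h)$ if $(h,a)\in\TT$ and $\nu(ha)=0$ otherwise. Define
\[
\mathcal E(\TT)=\sum_h\nu(h)\sum_{j=2}^{k(h)}\frac1j .
\]

\begin{definition}[Pruning process]
Let $\beta_e\in[0,\infty]$ satisfy $\min_a\beta_{(h,a)}=0$ for all $h$. Retain each edge independently with probability $(1-\beta_e)_+$, and let $\TT_0$ consist of the retained edges connected to the root. Then run the continuous-time Markov chain $(\TT_t)$ in which each current edge $(h,a)$ is deleted, with all its descendants, at rate $\nu(h)(k(h)-1)/2$. The chain reaches a single path at a finite time $\zeta$. Let $Y\in\mathcal V^L$ be that path.
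\end{definition}

For $L=1$, the number of edges drops from $k$ to $k-1$ at rate $\binom k2$. This is the block-counting process of the coalescent of \citet{kingman}.

\subsection{Theoretical Results}
We measure time in units of $T$ steps and define the collapse time $N_\eta$ by
\[
T=\frac{\log(1/\eta)}{2c_G\eta^2},\qquad N_\eta=\min\{n:\HH(\pi_n)\le\eta\}.
\]
The next two results are proved in Appendix~\ref{app:long}.

\begin{theorem}[Law of collapse]\label{thm:long}
Fix $V,L,G$ and a clip range with $(1+\varepsilon_+)(1-\varepsilon_-)<1$. Let the initial policy, which may depend on $\eta$, satisfy $\log x_e(0)/\log\eta\to\beta_e\in[0,\infty]$ for every edge. As $\eta\to0$, the following limits in distribution hold jointly.
\begin{enumerate}
\item[(i)] $T^{-1}\sum_{n<tT}\HH(\pi_n)\Rightarrow\int_0^t\mathcal E(\TT_r)\,dr$, as processes in $t$, locally uniformly.
\item[(ii)] $N_\eta/T\Rightarrow\zeta$. Moreover, $\EE N_\eta/T\to\EE\zeta$.
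\item[(iii)] For small $\eta$, the response distribution $\pi_n$ converges almost surely, as $n\to\infty$, to a point mass at some $Y_\eta$, and $Y_\eta\Rightarrow Y$.
\end{enumerate}
\end{theorem}

Upper-only and symmetric clipping both satisfy the hypothesis, and the limit does not depend on $\varepsilon_\pm$. Every sequence of initial policies has a subsequence along which the exponents converge. The theorem therefore describes all possible limits.

\begin{proposition}\label{prop:prune}
The pruning process satisfies $\EE\zeta\le2L(1-1/V)$ and
\begin{equation}\label{eq:decay}
\frac{d}{dt}\EE\,\mathcal E(\TT_t)=-\frac12\,\EE\sum_h\nu_t(h)^2\big(k_t(h)-1\big)\le0 .
\end{equation}
If $\beta\equiv0$, the inequality is strict for all $t$ and $\EE\zeta\ge L(1-1/V)$. If also $L=1$, then $\zeta$ is a sum of independent exponential variables with rates $\binom k2$, $2\le k\le V$, and $\EE\zeta=2(1-1/V)$.
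\end{proposition}

\begin{remark}
A fixed initial policy has $\beta\equiv0$. Its limiting entropy curve starts at $L\sum_{j=2}^V1/j>L(\log V-\frac12)$, whatever the value of $\HH(\pi_0)$. A confident policy thus first gains almost all the entropy available to it. After this, entropy decreases at the exact rate \eqref{eq:decay}, in the time-averaged sense of Theorem~\ref{thm:long}(i).
\end{remark}

\begin{remark}[Idea of the proof]
Suppose that $k$ tokens at $h$ have probability much larger than $\eta$. The logarithm of each of these probabilities has drift about $-c_G\eta^2d(h)(k-1)$, whatever its current value. We show that $\log(x_e/\eta)/\ell$ is close to $1$ at almost all steps until it first nears $0$, and that it then does not recover. It therefore acts as the indicator that $e$ is alive, and its drift becomes a deletion rate. Finally, $d(h)$ averages to $\nu(h)$.
\end{remark}

\section{Loss of the Prior: Which Response Survives?}\label{sec:win}
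Theorem~\ref{thm:long} lets us test, within this model, whether clipping amplifies the responses that were likely at the start. The proof is in Appendix~\ref{app:win}.

\begin{proposition}\label{prop:winner}
Under the assumptions of Theorem~\ref{thm:long}, $\PP(Y_\eta=y)\to\EE\,\nu_0(y)$, where $\nu_0$ is computed from $\TT_0$. For a fixed initial policy this limit is $V^{-L}$ for every $y$.
\end{proposition}

For example, take $L=1$ and $V=2$. A response with initial probability $\eta^\beta$ survives with limiting probability $(1-\beta)_+/2$. A response that starts at $\sqrt\eta$ therefore takes over in a quarter of all runs. For a fixed initial policy and a set $\mathcal C$ of correct responses, the expected final accuracy tends to $|\mathcal C|/V^L$, regardless of the initial accuracy.

\section{Conclusion}
The three questions have explicit answers. One update changes expected entropy by $-c_G\Phi_\eta\eta^2$, up to an error that is uniform over policies. Over a whole run, entropy follows the pruning process on the time scale $\eta^{-2}\log(1/\eta)$. The survivor retains only the exponents of the initial policy.

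These results concern the exact tabular update \eqref{eq:update}. Theorem~\ref{thm:one} allows the vocabulary to grow as $\eta\to0$. Theorem~\ref{thm:long} keeps it fixed and does not treat clip ranges with $(1+\varepsilon_+)(1-\varepsilon_-)\ge1$. We make no claim about shared parameters or about short training runs of large models.

\appendix
\section{Related Works}
\paragraph{Clipping and entropy.} The closest work is \citet{chen}. The proximal model, the skewness $\Phi$ and the use of optimality conditions to cap the ratio come from there. \citet{cui} and \citet{wang} derive first-order formulas for the entropy change. \citet{park} separate the first-order contributions of the two clips for gradient and natural-gradient steps, and establish their signs with high probability when one token dominates. Theorem~\ref{thm:one} concerns the full proximal step and resolves the order $\eta^2$, including the randomness of which tokens are clipped.

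\paragraph{Collapse from sampling noise.} \citet{chung} and \citet{mei} show that stochastic natural policy gradient can commit to a suboptimal action with positive probability. \citet{ruiz} obtain a Wright--Fisher-type diffusion for minibatch training and use it to explain fixation. The mean-field equation of \citet{rad} is stationary when rewards are uninformative. \citet{mao} study what random-reward training reveals about a pretrained network. We know of no earlier limit law for the collapse time or the survivor under the update \eqref{eq:update}.

\paragraph{Methods.} Identity \eqref{eq:pdl} below is an entropy version of the performance-difference lemma of \citet{kl}. Averaging fast variables and identifying a limit through martingales are classical techniques \citep{ek}. Kingman's coalescent also appears on a logarithmically corrected diffusive scale for coalescing walks on the two-dimensional torus \citep{cox}.

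\section{Theoretical Analysis}
\paragraph{Setup.} Throughout, $\eta$ is sufficiently small, $\Delta$ denotes a one-step increment, and $\lambda_h=\log z_h$. Constants $c,C>0$ never depend on $\eta$ or on the policy. In Appendix~\ref{app:one} they do not depend on $V$ either.

\subsection{Missing Proofs in \S\ref{sec:pre}}\label{app:pre}
\begin{proof}[Proof of Lemma~\ref{lem:closed}]
The objective separates over histories. Fix $h$, index its edges by $a$, and put $b=(1+\varepsilon_+)\sum_a|s_a|\le(1+\varepsilon_+)\eta$. For $|z-1|\le b$, the map $t\mapsto\clip(ze^t)$ is $(1+\varepsilon_+)$-Lipschitz and equals $z$ at $t=0$. Hence $F(z)=\sum_ax_a\clip(ze^{s_a/x_a})$ satisfies $|F(z)-z|\le b$. By continuity, $F(z)=1$ for some $z\in[1-b,1+b]$. Put $r_a=\clip(ze^{s_a/x_a})$.

Write $s_a=s_a^+-s_a^-$, where $s_a^\pm\ge0$ collect the positive and negative advantages. After multiplication by $\eta$, the objective at $h$ is $\sum_a[p_a(r_a)-x_ar_a\log r_a]$, where
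\[
p_a(r)=s_a^+\min\{r,1+\varepsilon_+\}-s_a^-\max\{r,1-\varepsilon_-\}.
\]
It is strictly concave, and the constraint is $\sum_ax_ar_a=1$. So it suffices to check that $x_a\log(r_a/z)$ is a supergradient of $p_a$ at $r_a$. Strictly inside the clip range it equals $s_a=p_a'(r_a)$. At the upper end it lies in $[0,s_a]\subseteq[-s_a^-,s_a]=\partial p_a(r_a)$. At the lower end it lies in $[s_a,0]\subseteq[s_a,s_a^+]=\partial p_a(r_a)$.
\end{proof}

We have $|s_e|\le\eta$ and $|\lambda_h|\le C\eta$. We may therefore fix a constant $K\ge2$ such that, whenever $x_e>K\eta$, both $\exp(s_e/x_e)$ and $z_h\exp(s_e/x_e)$ lie in the clip range and in $[\frac12,2]$. In particular,
\begin{equation}\label{eq:free}
\Delta\log x_e=s_e/x_e+\lambda_h\quad\text{and}\quad x_e^+\ge x_e/2\qquad\text{if }x_e>K\eta .
\end{equation}

\subsection{Missing Proofs in \S\ref{sec:one}}\label{app:one}
For a function $f$ of the response, put $S(f)=\frac\eta G\sum_iA_if(y^{(i)})$. Since $\sum_iA_i=0$, centering $f$ does not change $S(f)$. Independence then gives
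\begin{equation}\label{eq:cov}
\EE S(f)=0,\qquad \EE[S(f)S(f')]=2c_G\eta^2\operatorname{Cov}_\pi(f,f').
\end{equation}
For $e=(h,a)$, let $\bar s_h=\sum_bs_{(h,b)}$ and $\mu_e=s_e-x_e\bar s_h$. Then $\mu_e=S(f)$ for $f(y)=\one\{y\text{ begins with }h\}(\one\{y_{|h|+1}=a\}-x_e)$, which is a martingale difference along the response. Hence $\mu_e$ and $\mu_{e'}$ are uncorrelated if their histories differ. With $d=d(h)$, \eqref{eq:cov} also gives $\EE[\mu_e\bar s_h]=0$ and
\begin{equation}\label{eq:second}
\EE\bar s_h^2=2c_G\eta^2d(1-d),\quad \EE s_e^2=2c_G\eta^2dx_e(1-dx_e),\quad \EE\mu_e^2=2c_G\eta^2dx_e(1-x_e).
\end{equation}

\begin{lemma}\label{lem:mom}
Fix $h$, and write $d=d(h)$, $w_a=w(x_a/\eta)$ and $v_a=v(x_a/\eta)$. Let a bar denote a sum over $a$. Then $\sum_a|\Delta x_a|+\KL_h\le C\eta$, and
\begin{align}
\EE\lambda_h&=-c_G\eta^2d(\bar w-1)+O(V\eta^3d),\label{eq:lam}\\
\EE\,\KL_h&=c_G\eta^2d(\bar v-1)+O(V\eta^3d),\label{eq:kl}\\
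\textstyle\sum_a\big|\EE\Delta x_a-c_G\eta^2d(w_a-x_a\bar w)\big|&\le CV\eta^3d,\label{eq:drift}\\
\textstyle\EE\sum_a|\Delta x_a-\mu_a|&\le CV\eta^2d.\label{eq:lin}
\end{align}
\end{lemma}
\begin{proof}
The Lipschitz bound in the proof of Lemma~\ref{lem:closed} gives $\sum_a|\Delta x_a|\le C\eta$. Also $\KL_h=\sum_ax_a\phi(r_a)$, and $\phi(r)\le C|r-1|$ on $[0,1+\varepsilon_+]$. This proves the first claim.

\textbf{Single-token terms.} Let $\psi_1(t)=\clip(e^t)-1-t$ and $\psi_2(t)=\phi(\clip(e^t))$. For either function $\psi$ and all real $t$, we have $|\psi(t)|\le C\min\{|t|,t^2\}$, and $\chi(t)=\psi(t)-t^2/2$ satisfies $|\chi(t)|\le C|t|^3$. The two quantities
\[
x_a\chi(s_a/x_a)\qquad\text{and}\qquad\sum_i\one\{y^{(i)}\text{ uses }(h,a)\}\,x_a\chi\big(\tfrac{\eta A_i}{Gx_a}\big)
\]
are both $O(\eta^3/x_a^2)$. They agree unless at least two responses use the edge, which has probability at most $G^2d^2x_a^2$. Their expectations thus differ by $O(\eta^3d)$. The second expectation is $c_G\eta^2d(w_a-1)$ for $\psi_1$ and $c_G\eta^2d(v_a-1)$ for $\psi_2$. Put $D_a=x_a\psi_1(s_a/x_a)$ and $P_a=x_a\psi_2(s_a/x_a)$. Adding $\EE s_a^2/(2x_a)$ gives
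\begin{equation}\label{eq:DP}
\EE D_a=c_G\eta^2d(w_a-dx_a)+O(\eta^3d),\qquad \EE P_a=c_G\eta^2d(v_a-dx_a)+O(\eta^3d).
\end{equation}
The bounds on $\psi$ also give $\sum_a(|D_a|+P_a)\le C\eta$ and $\EE(|D_a|+P_a)\le C\eta^2d$.

\textbf{Normalization.} Let $\hat r_a=\clip(e^{s_a/x_a})$, so that $x_a\hat r_a=x_a+s_a+D_a$. We have $r_a=z\hat r_a$ unless the edge is used and $x_a\le K\eta$. In all cases $|\log(r_a/(z\hat r_a))|\le C\eta$. Both $r$ and $\phi(r)$ are Lipschitz functions of $\log r$ for bounded $r$. Since the edge is used with probability at most $Gdx_a$,
\begin{equation}\label{eq:err}
\EE\big[x_a|r_a-z\hat r_a|+x_a|\phi(r_a)-\phi(z\hat r_a)|\big]\le C\eta^3d .
\end{equation}
Write $O_1$ for a scalar, or a vector indexed by $a$, whose expected $1$-norm is at most $CV\eta^3d$. If $h$ is not visited, then $z=1$ and all increments vanish. A visit has probability at most $Gd$. Summing $x_a^+=z(x_a+s_a+D_a)+O_1$ over $a$ gives $1=z(1+\bar s+\bar D)+O_1$. Therefore
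\begin{gather*}
z=1-\bar s-\bar D+\bar s^2+O_1,\qquad \lambda=-\bar s-\bar D+\tfrac12\bar s^2+O_1,\\
\Delta x_a=\mu_a(1-\bar s)+D_a-x_a\bar D+O_1 .
\end{gather*}
With \eqref{eq:second} and \eqref{eq:DP}, these expansions give \eqref{eq:lam}, \eqref{eq:drift} and \eqref{eq:lin}. Finally, \eqref{eq:err} and the identity $\phi(zr)=z\phi(r)+z(r-1)\log z+\phi(z)$ give
\[
\KL_h=z\bar P+z\lambda(\bar s+\bar D)+\phi(z)+O_1=\bar P-\tfrac12\bar s^2+O_1 .
\]
Taking expectations proves \eqref{eq:kl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The sum of $\Gamma$ along a response $y$ is $-\log\pi(y)-\HH(\pi)$, and $\sum_ax_{(h,a)}\Gamma(h,a)=0$. The chain rule for relative entropy thus gives
\begin{equation}\label{eq:pdl}
\HH(\pi^+)-\HH(\pi)=\sum_hd^+(h)\Big[\sum_a\Delta x_{(h,a)}\Gamma(h,a)-\KL_h\Big].
\end{equation}
Note that $\sum_hd(h)=\sum_hd^+(h)=L$.

\textbf{Truncation.} Put $\Lambda=3\ell+L\log V$ and $\tilde\Gamma_e=\Gamma_e\one\{x_e\ge\eta^3\}$. Since $|\Gamma_e|\le\log(1/x_e)+L\log V$, at each history
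\begin{equation}\label{eq:trunc}
|\tilde\Gamma_a|\le\Lambda,\qquad \sum_ax_a|\Gamma_a-\tilde\Gamma_a|\le V\eta^3\Lambda .
\end{equation}
As $|\Delta x_a|\le Cx_a$, replacing $\Gamma$ by $\tilde\Gamma$ changes \eqref{eq:pdl} by $O(V\eta^3\Lambda)$. Let $J_h$ be the bracket after this replacement.

\textbf{Change of the weights.} Let $U_h=\sum_a\mu_{(h,a)}\tilde\Gamma(h,a)$. Let $\delta_h=\sum_e(d(h)/x_e)\mu_e$, where $e$ runs over the edges leading to $h$. Then $|\delta_h|\le C\eta$, and $\EE[\delta_hU_h]=0$ because different histories are uncorrelated. Lemma~\ref{lem:mom} gives
\[
|J_h|\le C\eta\Lambda,\qquad \EE|J_h-U_h|\le CV\eta^2\Lambda\,d(h).
\]
Expand $d^+(h)=\prod_e(x_e+\Delta x_e)$. The terms with at least two increments have total absolute value $O(\eta^2)$ after summation over $h$, since $\sum_a|\Delta x_a|\le C\eta$ at every history. Applying \eqref{eq:lin} to the terms with one increment gives $\sum_h\EE|d^+(h)-d(h)-\delta_h|\le CV\eta^2$. Now use
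\[
(d^+-d)J=(d^+-d-\delta)J+\delta(J-U)+\delta U
\]
to obtain $\sum_h\EE[(d^+(h)-d(h))J_h]=O(V\eta^3\Lambda)$.

\textbf{Main term.} By \eqref{eq:kl} and \eqref{eq:drift},
\[
\EE J_h=c_G\eta^2d(h)\Big[\sum_a(w_a-x_a\bar w)\tilde\Gamma_a-\bar v+1\Big]+O(V\eta^3\Lambda).
\]
We have $\eta^2|w_a|\le Cx_a^2$, and so $\eta^2|w_a-x_a\bar w|\le Cx_a$. By \eqref{eq:trunc} we may restore $\Gamma$ within the same error. The term $\bar w\sum_ax_a\Gamma_a$ then vanishes. Multiplying by $d(h)$ and summing over $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sign} and Remark~\ref{rmk:counter}]
In the corollary, $V=O(1/\eta)$ and $\HH(\pi)=m\ell+O(1)$. So $\Gamma=(1-m)\ell+O(1)$ on the tail, and $\Gamma=O(\ell)$ on the remaining token. Theorem~\ref{thm:one} gives the formula. As $u\to0$, the expectation defining $w$ tends to $q(\varepsilon_+-\varepsilon_-)/2$, while $w(u)\to1$ as $u\to\infty$. For $\varepsilon_\pm=\varepsilon$ and $t\ge0$,
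\[
\clip(e^t)+\clip(e^{-t})-2=\min\{e^t-1,\varepsilon\}-\min\{1-e^{-t},\varepsilon\}\ge0 .
\]
The symmetry of $A_1$ then gives $w\ge0$.

For the remark, take $L=1$ and $\varepsilon_-=1$, and fix $u$ with $\PP(e^{A_1/(Gu)}>1+\varepsilon_+)>0$. Let $\pi$ be uniform, let $\eta=1/(uV)$, and let $V\to\infty$. Then $(V-G)\pi_{\min}\to1$, and the step-size condition of \citet{chen} holds. Since $\Gamma=0$, the expected change is $-c_G\eta v(u)/u+O(\eta^2\ell)$. The unclipped ratios are bounded in terms of $u$, so Theorem~\ref{thm:one} with a large fixed $\varepsilon_+$ describes the unclipped update. That choice has strictly larger $v(u)$, because $\phi$ increases on $[1,\infty)$. The clipped update therefore has strictly larger expected entropy for large $V$.
\end{proof}

\subsection{Missing Proofs in \S\ref{sec:long}}\label{app:long}
Let $Q$ be the generator of the pruning process.

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
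Every history with $\nu(h)>0$ has $k(h)\ge1$ at all times. A uniformly chosen edge at $h$ is deleted at total rate $\nu(h)\binom{k(h)}2$. With $k=k(h)$, this multiplies the weight $\nu$ of any string strictly below $h$ by $k/(k-1)$ with probability $(k-1)/k$, and by zero otherwise. The mean weight is unchanged. For $\Psi_\gamma=\sum_{h:\nu(h)>0}\nu(h)\gamma(k(h))$, it follows that
\[
Q\Psi_\gamma=-\sum_{h:k(h)\ge2}\nu(h)^2\binom{k(h)}2\big[\gamma(k(h))-\gamma(k(h)-1)\big].
\]
The choice $\gamma(k)=\sum_{j=2}^k1/j$ gives \eqref{eq:decay}. If $\beta\equiv0$, then $\TT_t$ is the full tree with positive probability, so the inequality is strict.

The choice $\gamma(k)=2(1-1/k)$ gives $-Q\Psi_\gamma=\sum_{h:k(h)\ge2}\nu(h)^2$. Before time $\zeta$ this sum is at least $1$, since the first branching history has weight $1$. It is also the mean, over a path drawn from $\nu$, of the total weight of the branching histories on that path. It is therefore at most $1+\frac12+\frac14+\dots=2$. Dynkin's formula yields
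\[
\tfrac12\EE\Psi_\gamma(\TT_0)\le\EE\zeta\le\EE\Psi_\gamma(\TT_0).
\]
Finally, $\Psi_\gamma\le2L(1-1/V)$, with equality for the full tree. The claim for $L=1$ follows directly from the rates.
\end{proof}

We turn to Theorem~\ref{thm:long}. Constants may now depend on $V$. Call an edge $e=(h,a)$ \emph{low} if $x_e<\eta^{5/4}$, \emph{high} if $x_e>\theta_e$, and \emph{intermediate} otherwise, where
\[
\theta_e=\ell^{-2^{|h|+1}}\le\ell^{-2}.
\]
The product of the thresholds of the strict ancestors of $e$ is $\ell^2\theta_e$.

\paragraph{A potential for rare tokens.} Put $b_+=\log(1+\varepsilon_+)$. By hypothesis we can fix a finite $b_->b_+$ with $e^{-b_-}\ge1-\varepsilon_-$. Let $\kappa(t)=\min\{\max\{t,-b_-\},b_+\}$. Then
\[
\log\clip(e^t)\le\kappa(t),\qquad \kappa(t)+\kappa(-t)\le0 .
\]
Set $\xi_1=-\log(b_-G^{3/2})$ and $\xi_0=\xi_1-b_-$, and enlarge $K$ so that $\log(K/2)\ge\xi_0$. Choose $\alpha\in(0,1]$ with $\alpha e^{\alpha b_-}b_-^2<b_--b_+$, and define
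\[
g(\xi)=\begin{cases}e^{\alpha(\xi-\xi_0)},&\xi\le\xi_0,\\ 1+\alpha(\xi-\xi_0),&\xi\ge\xi_0.\end{cases}
\]
This function is increasing and convex, $g'\le1$, and $\log g'$ is $\alpha$-Lipschitz. Write $\xi_e=\log(x_e/\eta)$, $g_e=g(\xi_e)$ and $g_e'=g'(\xi_e)$.

\begin{lemma}\label{lem:pot}
For every policy and every edge $e=(h,a)$, with $d=d(h)$:
\begin{enumerate}
\item[(a)] $\EE\Delta g_e\le C\eta^2d\,g_e'$;
\item[(b)] if $\xi_e\le\xi_0$, then $\EE\Delta g_e\le g_e'\,(-c\,dx_e+C\,\EE|\lambda_h|)$;
\item[(c)] if $e$ is intermediate, then $\EE(\Delta g_e)^2\ge c\,d\eta^2/\theta_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscripts. Let $\omega(\xi)=\EE g(\xi+\kappa(A_1e^{-\xi}/G))-g(\xi)$. If $\xi\ge\xi_1$, then $g$ is affine on $[\xi-b_-,\infty)$, and $\omega(\xi)\le0$ by symmetry. If $\xi\le\xi_1$, the displacement is $b_+$ or $-b_-$ with probability $q/2$ each, and is zero otherwise. Taylor's theorem then gives
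\[
\omega(\xi)\le\tfrac q2g'(\xi)\big(b_+-b_-+\alpha e^{\alpha b_-}b_-^2\big)\le-cg'(\xi).
\]
The variable $X=g(\xi+\kappa(s/x))-g(\xi)$ is $O(g')$. Unless two or more responses use $e$, it equals the sum of the corresponding single-response terms. Hence
\begin{equation}\label{eq:X}
\EE X\le Gdx\,\omega(\xi)+Cd^2x^2g'.
\end{equation}
Since $\Delta\xi\le\kappa(s/x+\lambda)$, we have $\Delta g\le X+Cg'|\lambda|$. When $\xi\le\xi_0$ we have $x=O(\eta)$, and (b) follows.

For (a), suppose first that $x>K\eta$. By \eqref{eq:free}, $\Delta g=\alpha(s/x+\lambda)$ and $g'=\alpha$, so \eqref{eq:lam} applies. Now suppose that $x\le K\eta$. If $e$ is unused, then $X=0$ and $\Delta\xi=\lambda$. In all cases, therefore,
\[
\Delta g\le X+g'\big(\lambda+C\lambda^2+C\eta\one\{e\text{ is used}\}\big).
\]
Each term has expectation at most $C\eta^2dg'$, by \eqref{eq:X}, \eqref{eq:lam} and $\EE\lambda^2\le C\eta^2d$.

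For (c), consider the event that only the first response uses $e$ and that $A_1>0$. It has probability at least $cdx$. On this event $s/x+\lambda\ge\eta/(2G^{3/2}x)$, because $x\le\ell^{-2}$. By convexity,
\[
\EE(\Delta g)^2\ge c\,dx\,(g')^2\min\{1,\eta/x\}^2 .
\]
If $x\ge\eta$, then $g'\ge c$ and the right side is at least $cd\eta^2/\theta_e$. If $\eta^{5/4}\le x<\eta$, then $g'\ge c\eta^{1/4}$ and the right side is at least $cd\eta^{7/4}$, which is larger.
\end{proof}

\begin{lemma}[Collapse persists]\label{lem:trap}
If $\HH(\pi_0)\le\eta$ and $y^*$ is the most likely response under $\pi_0$, then $\PP(\pi_n(y^*)\to1)\ge1-C\ell^{-\alpha}$.
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the set of edges that leave the path $y^*$, and put $W=\sum_{e\in\mathcal O}g_e$. Initially $\pi_0(y^*)\ge e^{-\eta}$. Each $e\in\mathcal O$ thus has $x_e\le\eta$ and contributes at least $x_e\ell/2$ to the entropy. So $x_e\le2\eta/\ell$ and $W(0)\le C\ell^{-\alpha}$.

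While $W<1$, every $e\in\mathcal O$ has $\xi_e<\xi_0$, and $d(h)\ge\frac12$ along $y^*$. If all sampled responses equal $y^*$, then every $s_e$ vanishes, and so does every $\lambda_h$. Hence $\EE|\lambda_h|\le C\eta\sum_{\mathcal O}x_e$. Lemma~\ref{lem:pot}(b) gives
\[
\EE\Delta W\le-c\sum_{\mathcal O}x_eg_e'+C\eta\Big(\sum_{\mathcal O}x_e\Big)\Big(\sum_{\mathcal O}g_e'\Big)\le-\frac c2\sum_{\mathcal O}x_eg_e' .
\]
The last step holds because the same edge maximizes $x_e$ and $g_e'$. Thus $W$, stopped on reaching $[1,\infty)$, is a nonnegative supermartingale. It reaches that set with probability at most $W(0)$. Otherwise $\sum_n\sum_{\mathcal O}x_eg_e'<\infty$ almost surely, which forces $x_e(n)\to0$ for every $e\in\mathcal O$.
\end{proof}

\paragraph{The live tree.} Fix a horizon $t_*>1$ and put $n_*=\lceil t_*T\rceil$. Constants may depend on $t_*$. Let $(\FF_n)$ be the filtration of the run, and let $\tau_e=\min\{n:x_e(n)\le K\eta\}$. Let $\sigma_e^\eta$ be the minimum of $\tau_{e'}/T$ over $e'=e$ and its ancestors. The \emph{live tree} is the decreasing sequence of subtrees $\ST_n=\{e:\sigma_e^\eta>n/T\}$.

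An edge \emph{revives} if it is high at some step in $[\tau_e,n_*]$. A step $n$ is \emph{regular} if every edge of $\ST_n$ is high and every other edge whose strict ancestors all lie in $\ST_n$ is low.

\begin{lemma}\label{lem:reg}
The probability that some edge revives is $O(1/\ell)$. The expected number of irregular steps $n<n_*$ is $O(T/\ell)$.
\end{lemma}
\begin{proof}
We have $0\le g_e\le M$ with $M=C\ell$. By Lemma~\ref{lem:pot}(a), $\EE\Delta(M-g_e)^2\ge\EE(\Delta g_e)^2-CM\eta^2$. Summing gives $\sum_{n<n_*}\EE(\Delta g_e)^2\le C\ell^2$. By Lemma~\ref{lem:pot}(c),
\begin{equation}\label{eq:occ}
\EE\sum_{n<n_*}d_n(h)\one\{e\text{ is intermediate at step }n\}\le C\ell^2\theta_e\eta^{-2}.
\end{equation}

Let $\tau_e'$ be the first step after $\tau_e$ at which $e$ is high. A low edge has $g_e'\le C\eta^{\alpha/4}$. Lemma~\ref{lem:pot}(a) and \eqref{eq:occ} therefore give
\[
\EE\big[g_e(\tau_e'\wedge n_*)-g_e(\tau_e\wedge n_*)\big]\le C\ell^2\theta_e+Cn_*\eta^{2+\alpha/4}\le C .
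\]
We have $g_e(\tau_e)\le g(\log K)$, while a high edge has $g_e\ge\alpha\ell/2$. Hence $\PP(\tau_e'\le n_*)\le C/\ell$.

If all strict ancestors of $e$ are high, then $d_n(h)\ge\ell^2\theta_e$. By \eqref{eq:occ}, the expected number of steps at which some such edge is intermediate is $O(\eta^{-2})=O(T/\ell)$. Suppose that no edge revives, and consider any other step $n$. A low edge has $\tau_e\le n$, and a high edge has $\tau_e>n$. Induction on depth shows that the step is regular. The event of a revival contributes $O(n_*/\ell)$ further steps in expectation.
\end{proof}

For random sequences, write $Z_n\simeq Z_n'$ if $\EE\max_{j\le n_*}|T^{-1}\sum_{n<j}(Z_n-Z_n')|\to0$. By Lemma~\ref{lem:reg}, this holds for bounded sequences whose difference is uniformly $o(1)$ at regular steps. At a regular step, every history $h$ reached by $\ST_n$ satisfies, uniformly,
\begin{equation}\label{eq:w01}
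w(x_{(h,a)}/\eta)=\one\{(h,a)\in\ST_n\}+o(1).
\end{equation}
Let $\langle f\rangle_k$ be the mean of $f$ under the $\mathrm{Beta}(1,k-1)$ distribution, with $\langle f\rangle_1=f(1)$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\ST$ be a subtree with degrees $k$ and weights $\nu$, and put $I_n=\one\{\ST_n=\ST\}$. For every $e=(h,a)\in\ST$ and every continuous $f$ on $[0,1]$,
\[
I_n\,d_n(h)f(x_e(n))\simeq I_n\,\nu(h)\langle f\rangle_{k(h)} .
\]
\end{lemma}
\begin{proof}
Write $x=x_e(n)$, $d=d_n(h)$ and $k=k(h)$. By \eqref{eq:second} and Lemma~\ref{lem:mom}, $\EE[(\Delta x)^2\mid\FF_n]=2c_G\eta^2dx(1-x)+O(\eta^3)$. Fix an integer $j\ge1$. By Taylor's theorem and \eqref{eq:drift}, $\EE[\Delta(x^j)\mid\FF_n]=O(\eta^2)$ at every step. At a regular step with $I_n=1$, \eqref{eq:w01} refines this to
\[
\EE[\Delta(x^j)\mid\FF_n]=jc_G\eta^2d\,\big[jx^{j-1}-(k+j-1)x^j\big]+o(\eta^2).
\]
The steps with $I_n=1$ form an interval, so the partial sums of $I_n\Delta(x^j)$ lie in $[-1,1]$. Their martingale part has increments $O(\eta)$. By Doob's inequality, its maximum up to $n_*$ has expectation $O(\sqrt\ell)$. Dividing by $c_G\eta^2T=\ell/2$ gives
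\[
I_n\,d\,x^j\simeq\frac j{k+j-1}\,I_n\,d\,x^{j-1}.
\]
The moments $\langle x^j\rangle_k$ satisfy the same recursion, so $I_ndx^j\simeq I_nd\langle x^j\rangle_k$. For $j=1$ this reads $I_nd_n(ha)\simeq I_nd_n(h)/k(h)$. Induction from the root gives $I_nd_n(h)\simeq I_n\nu(h)$. This proves the lemma for polynomials, and uniform approximation gives the general case.
\end{proof}

\begin{lemma}[Limit of the live tree]\label{lem:tree}
The vector $(\sigma_e^\eta)_e$, with entries in $[0,\infty]$, converges in distribution to the vector of deletion times $\inf\{t\ge0:e\notin\TT_t\}$ of the pruning process.
\end{lemma}
\begin{proof}
For a subtree $B$, let $\one_B(\ST)=\one\{B\subseteq\ST\}$. These functions span all functions of a subtree, because the inclusion matrix is triangular with unit diagonal. They satisfy
\[
Q\one_B=-\one_B\sum_{(h,a)\in B}\tfrac12\nu(h)(k(h)-1).
\]

\textbf{Test processes.} Put $f_e(n)=(\xi_e(n\wedge\tau_e)/\ell)_+\in[0,1]$ and $F_B=\prod_{e\in B}f_e$. Then $F_B(0)\to\prod_{e\in B}(1-\beta_e)_+$. We have $f_e\le(\log K)/\ell$ from step $\tau_e$ on, and $f_e=1-o(1)$ for a high live edge. Consequently
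\begin{equation}\label{eq:ind}
F_B(n)=\one_B(\ST_n)+o(1)\quad\text{uniformly at regular steps.}
\end{equation}
By \eqref{eq:free} and $K\ge2$, we have $\Delta f_e=\one\{n<\tau_e\}(s_e/x_e+\lambda_h)/\ell$.

Two distinct edges $e,e'$ are both used with probability at most $G^2x_ex_{e'}$. Indeed, one response uses both with probability at most $x_ex_{e'}$, and the same bound holds for an ordered pair of responses. Thus $\EE|s_es_{e'}|\le C\eta^2x_ex_{e'}$. Since also $\EE|s_e|\le C\eta x_e$, we get $\EE[|\Delta f_e\Delta f_{e'}|\mid\FF_n]\le C\eta^2/\ell^2$. Expanding the product and using \eqref{eq:lam} gives
\[
T\,\EE[\Delta F_B\mid\FF_n]=-\frac12\sum_{e=(h,a)\in B}\one\{n<\tau_e\}\,d_n(h)(\bar w_h-1)\prod_{e'\in B\setminus\{e\}}f_{e'}+O(1/\ell).
\]
The right side is bounded. If $B\not\subseteq\ST_n$, every term vanishes or has a factor $O(1/\ell)$. If $B\subseteq\ST_n$ and the step is regular, then by \eqref{eq:w01} it equals $-\frac12\sum_{(h,a)\in B}d_n(h)(k(h)-1)+o(1)$, where $k$ is computed from $\ST_n$. Lemma~\ref{lem:avg} with $f=1$ yields
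\begin{equation}\label{eq:gen}
T\,\EE[\Delta F_B\mid\FF_n]\simeq(Q\one_B)(\ST_n).
\end{equation}

\textbf{Passage to the limit.} By compactness it suffices to identify any subsequential limit $\sigma$ of $\sigma^\eta$. Put $\TT_t'=\{e:\sigma_e>t\}$, which is right-continuous in $t$. By Lemma~\ref{lem:reg}, along a further subsequence, step $\lfloor tT\rfloor$ is regular with probability tending to one for almost every $t$. Discard the exceptional times and the atoms of the variables $\sigma_e$.

Take remaining times $t_1<\dots<t_j\le s<t$, and let $Z$ be any function of $(\TT'_{t_1},\dots,\TT'_{t_j})$. The process $F_B$ minus the sum of its conditional drifts is a martingale. Passing to the limit with \eqref{eq:ind} and \eqref{eq:gen} gives
\begin{gather*}
\EE\Big[Z\Big(\one_B(\TT'_t)-\one_B(\TT'_s)-\int_s^tQ\one_B(\TT'_r)\,dr\Big)\Big]=0,\\
\PP(B\subseteq\TT'_t)=\prod_{e\in B}(1-\beta_e)_++\EE\int_0^tQ\one_B(\TT'_r)\,dr .
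\end{gather*}
Here we used that the integrals are continuous functions of $\sigma$. Right-continuity extends both identities to all times. The second, at $t=0$, shows that $\TT_0'$ has the law of $\TT_0$. The first shows that $t\mapsto(\EE[Z\one\{\TT_t'=\ST\}])_{\ST}$ solves the forward equation of $Q$ on $[s,\infty)$. This finite linear system has a unique solution, so $\TT'$ is the Markov chain with generator $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We approximate each of the three quantities by a function of $\sigma^\eta$. Lemma~\ref{lem:tree} then gives their joint convergence.

\textbf{Entropy curve.} At a regular step, an edge outside $\ST_n$ is low or has a low ancestor. It therefore contributes $o(1)$ to $\HH(\pi_n)$. The Beta integral gives $k\langle-x\log x\rangle_k=\sum_{j=2}^k1/j$. By Lemma~\ref{lem:avg}, $\HH(\pi_n)\simeq\mathcal E(\ST_n)$. The integrated process is a continuous function of the deletion times in the locally uniform topology, which proves (i).

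\textbf{Collapse time and survivor.} For a response $y$, let $\sigma_y^\eta$ be the value of $\sigma^\eta$ on its last edge. Let $\hat Y$ maximize $\sigma_y^\eta$, and let $\hat\zeta$ be the second largest of these values. In the limit exactly one value is infinite. Hence $(\hat\zeta,\hat Y)\Rightarrow(\zeta,Y)$, and $\sigma^\eta_{\hat Y}\to\infty$ in probability.

Consider the event that no edge revives, fewer than $T/\sqrt\ell$ steps before $n_*$ are irregular, $\hat\zeta<t_*-1$, and $\sigma_{\hat Y}^\eta>t_*+1$. By Lemma~\ref{lem:reg}, its probability has lower limit at least $\PP(\zeta<t_*-1)$. We work on this event.

If $n<T\hat\zeta$, then $\ST_n$ contains two complete paths. Let $h$ be its first branching history. Every edge that leaves the path to $h$ has $\tau_e\le n$, and hence $x_e\le\ell^{-2}$. So $d_n(h)\ge\frac12$. Some live edge at $h$ has $K\eta<x_e\le\frac12$, which gives $\HH(\pi_n)\ge\frac12x_e\log(1/x_e)>\eta$.

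At the first regular step $n\ge T\hat\zeta$, every edge that leaves the path $\hat Y$ is low. Indeed, at a regular step each history reached by $\ST_n$ has a live edge, so another branch would extend to a second complete path. Hence $\HH(\pi_n)\le C\eta^{5/4}\ell\le\eta$. We conclude that
\[
\hat\zeta\le N_\eta/T\le\hat\zeta+\ell^{-1/2}.
\]
Without revivals, each history reached by $\ST_n$ has a live edge at every step up to $n_*$, since some edge there has probability at least $1/V$. So $\ST_{N_\eta}$ is exactly the path $\hat Y$, and the edges leaving it have probability at most $\ell^{-2}$. Thus $\hat Y$ is the most likely response at step $N_\eta$.

Apply Lemma~\ref{lem:trap} at the stopping time $N_\eta$, and let $t_*\to\infty$. This shows that $N_\eta/T-\hat\zeta\to0$ in probability and that $\PP(\lim_n\pi_n(\hat Y)=1)\to1$.

\textbf{Mean and almost sure convergence.} We claim that, for small $\eta$, $\PP(N_\eta\le8LT)\ge\frac12$ from every initial policy. Otherwise there are counterexamples with $\eta\to0$, and along a subsequence their exponents converge. The convergence just proved and Proposition~\ref{prop:prune} then give
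\[
\limsup\PP(N_\eta\ge8LT)\le\PP(\zeta\ge8L)\le\tfrac14,
\]
a contradiction. By the Markov property, $\PP(N_\eta>j\lceil8LT\rceil)\le2^{-j}$. Hence $N_\eta/T$ is uniformly integrable, which completes (ii).

In particular $N_\eta<\infty$ almost surely. By Lemma~\ref{lem:trap}, the run converges to a point mass with probability at least $\frac12$ from every initial policy. The conditional probability of this event given $\FF_n$ is therefore always at least $\frac12$. By L\'evy's zero--one law the event has probability one, which completes (iii).
\end{proof}

\subsection{Missing Proofs in \S\ref{sec:win}}\label{app:win}
\begin{proof}[Proof of Proposition~\ref{prop:winner}]
The proof of Proposition~\ref{prop:prune} shows that deletions preserve the mean of $\nu(y)$. Thus $\nu_t(y)$ is a bounded martingale, and it equals $\one\{Y=y\}$ for $t\ge\zeta$. Hence $\PP(Y=y)=\EE\nu_0(y)$, and Theorem~\ref{thm:long}(iii) applies. For a fixed initial policy, $\TT_0$ is the full tree and $\nu_0(y)=V^{-L}$.
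\end{proof}

\end{document}
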